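\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\alg}{\texttt{SDP+LP}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cone}{\operatorname{cone}}

\title{Optimal Overlapping Community Detection\\ in Weighted Graphs with Adversarial Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In overlapping community detection, one observes pairwise interactions and asks how strongly each node belongs to each of $k$ communities. Efficient methods with guarantees typically need either almost pure nodes or memberships that all follow a Dirichlet distribution. We remove both requirements for weighted graphs. In our model, an unknown set of $m$ nodes has Dirichlet($\alpha$) memberships, and an adversary adds any number of nodes with arbitrary memberships. For fixed $\alpha$ and $m$ at least a polynomial in $k$, we recover all memberships in polynomial time with entrywise error $\mathcal{O}(k(k/m)^{1/\alpha})$. We also prove that no estimator improves on this by more than a constant factor. The algorithm consists of two semidefinite programs and $k$ linear programs, and it has no tuning parameters. By comparison, the guarantee of Majmudar and Vavasis for $n$ Dirichlet nodes needs $n$ exponential in $k$, and its error decays as $n^{-1/((k-1)\alpha)}$.
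\end{abstract}

\section{Introduction}
A person can belong to several social circles, and a protein can take part in several complexes. Methods for finding groups in networks must therefore allow the groups to overlap. A standard model for this task is the \emph{Mixed Membership Stochastic Blockmodel (MMSB)} of \citet{airoldi}. It has $n$ nodes and $k$ communities. Row $i$ of a matrix $\Theta\in[0,1]^{n\times k}$ lists the memberships of node $i$ and sums to one, and a $k\times k$ matrix $B$ describes how the communities interact. The edge weights are the entries of
\begin{equation}
P=\Theta B\Theta^T .
\end{equation}

\citet{mv} studied the recovery of $\Theta$ from $P$ when the rows of $\Theta$ are independent Dirichlet vectors with all parameters equal to $\alpha$. Their algorithm, \texttt{SP+LP}, does not assume that some node lies entirely in one community. It relies instead on the sample being large enough to contain \emph{almost} pure nodes. For fixed $\alpha$, this takes exponentially many nodes in $k$. Methods based on moments need only polynomially many nodes, but they use the exact moments of the Dirichlet distribution. There is little reason to expect those moments in a real network, where communities differ in size and are correlated.

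We ask for an efficient method that needs neither purity nor a correct model for most of the nodes. We assume only that some hidden set of $m$ nodes is Dirichlet. An adversary, who sees these nodes, chooses the memberships of the others. The adversary may supply nearly all of the graph, and it then controls the empirical moments.

\textbf{Our Contributions:} We give a polynomial-time algorithm whose entrywise error in this model is $\mathcal{O}(k(k/m)^{1/\alpha})$ for fixed $\alpha$, once $m$ exceeds a polynomial in $k$. The bound depends neither on the number of adversarial nodes nor on the condition number of $B$. We prove a lower bound that matches it in both $k$ and $m$, up to a constant depending on $\alpha$. The special case $m=n$ improves the main theorem of \citet{mv}: the required size drops from exponential to polynomial in $k$, and the exponent of $n$ is multiplied by $k-1$. Our main tool is a low-degree sum-of-squares certificate that a Dirichlet sample nearly encloses the ball inscribed in the nonnegative orthant. Added nodes cannot invalidate such a certificate.

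\textbf{Existing Provable Methods:} Corner-finding methods, such as those of \citet{gv} and \citet{mao}, tolerate general memberships but need pure or almost pure nodes. The tensor method of \citet{anandkumar} needs no pure nodes and even works from one unweighted graph. It assumes that all nodes are Dirichlet, and its error bound is of order $n^{-1/2}$ up to logarithms. \citet{yurochkin} obtain the rate $n^{-1/2}$ from noiseless Dirichlet mixtures, under a regularity condition on a $k$-means objective.

For $\alpha=1$ and $m=n$, the problem is that of learning a simplex from uniform samples. \citet{anderson} solved it in polynomial time using third moments. \citet{najafi} showed that the smallest enclosing simplex has total variation error $\tilde{\mathcal{O}}(k^2/n)$, but that simplex is NP-hard to compute in general. The recent guarantees of \citet{li} for a scalable relaxation are of order $n^{-1/2}$. None of these results allows adversarial nodes.

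Volume criteria apply to more general memberships. \citet{huang} prove identifiability without pure nodes through a nonconvex minimum-volume problem. The work closest to our first stage is that of \citet{lin}, who recover a simplex from the largest ellipsoid inscribed in the convex hull of the data. They need data points on the facets of the simplex, and they enumerate the facets of the hull, of which there may be exponentially many.

We borrow several ideas. The use of an inscribed ellipsoid is from \citet{lin}. Approximating such an ellipsoid by polynomial decision rules is due to \citet{zhen}; what we add is a proof that the approximation is essentially exact for Dirichlet samples, and a second program that locates the facets. Our linear program is adapted from \citet{mv}, and rates $n^{-1/\alpha}$ for linear programming estimators go back to the regression analysis of \citet{smith}. Our model is semirandom in the spirit of \citet{feige}. Its closest relative is the dictionary learning model of \citet{awasthi}, in which a few random samples are mixed with adversarial ones. \citet{moitra} showed for the ordinary blockmodel that a seemingly helpful adversary can change the statistical limit.

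\textbf{Notation:} Column $j$ of a matrix $M$ is $\vv m_j$, and row $i$, written as a column, is $\vv m^i$. The cone generated by the rows is $\cone(M)$. We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. The vector of ones is $\vv e$, the standard basis vectors are $\vv e_j$, and $\Sph$ is the unit sphere in $\R^k$. Powers of vectors are entrywise. Contracting a symmetric third-order tensor $T$ with $\vv z$ gives the matrix $T(\vv z)$, the vector $T(\vv z,\vv z)$ and the number $T(\vv z,\vv z,\vv z)$. We set $\alpha_*:=\min\{\alpha,1\}$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\section{Proposed Work}
\subsection{Problem Formulation}
The \emph{semirandom MMSB} with parameters $(n,m,k,\alpha)$, where $n\ge m$, is generated in two steps.
\begin{enumerate}
\item Draw $m$ independent rows from the Dirichlet distribution on $k$ coordinates with all parameters equal to $\alpha$.
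\item An adversary sees these rows and appends $n-m$ arbitrary rows from the unit simplex. It orders the $n$ rows as it likes to form $\Theta$, and it chooses a full-rank matrix $B$.
\end{enumerate}
We observe only $P=\Theta B\Theta^T$. We are not told $m$, $\alpha$, or which nodes are random. Our question is the following.
\begin{center}
\textit{How accurately can $\Theta$ be recovered, and can that accuracy be reached in polynomial time?}
\end{center}
The error of an estimate is measured over all nodes, including the adversarial ones:
\[
\operatorname{err}(\hat\Theta):=\min_{\pi}\max_{j\in[k]}\norm{\hat{\bm\theta}_j-\bm\theta_{\pi(j)}}_\infty ,
\]
where $\pi$ ranges over the permutations of $[k]$.

\textbf{Identifiability:} Exact recovery is impossible. The adversary can add a second Dirichlet sample that lives in a slightly different simplex, in such a way that each simplex contains both samples. Then $P$ does not reveal which sample is the original one. Theorems \ref{main} and \ref{lower} determine the size of this ambiguity.

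\subsection{\alg\ Recovery Algorithm}
Suppose $\Theta$ has rank $k$, which holds almost surely if $m\ge k$. Let the columns of $U\in\R^{n\times k}$ be an orthonormal basis of the range of $P$, which is also the range of $\Theta$. There is an unknown invertible matrix $L$ with $\Theta=UL^T$. Since $\Theta\vv e=\vv e$, we have
\begin{equation}\label{coords}
\bm\theta^i=L\vv u^i\quad\text{for all } i,\qquad \vv e^TL=\vv e^TU .
\end{equation}

Consider the ellipsoids in the nonnegative orthant whose center has coordinate sum $k$. The largest is the unit ball around $\vv e$, and it touches every facet. We look for this ball using the data cone in place of the orthant. To make the search tractable, we require an explicit certificate of containment. Let $\Sigma_D$ be the set of functions on $\Sph$ that are sums of squares of polynomials of degree at most $D$, and define
\[
\M_D(U):=\Big\{\vv z\mapsto\sum_{i=1}^n\lambda_i(\vv z)\,\vv u^i\ :\ \lambda_1,\dots,\lambda_n\in\Sigma_D\Big\}.
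\]
This is a convex cone of maps from $\Sph$ into $\cone(U)$, and membership in it is a semidefinite constraint. It grows with $D$ and is invariant under orthogonal changes of $\vv z$. By (\ref{coords}), $F\in\M_D(U)$ if and only if $LF\in\M_D(\Theta)$. Throughout the paper,
\[
\eta:=(10k)^{-7},\qquad \epsilon:=(10k)^{-20}.
\]

The first program finds the ellipsoid:
\begin{equation}\label{s1}\tag{S1}
\max_{\vv c,\ A\succ0}\ \log\det A\quad\text{s.t.}\quad \vv e^TU\vv c=k,\quad \vv c-A\vv z\in\M_D(U).
\end{equation}
The second doubles the ellipsoid and asks for the smallest quadratic correction that bends it back into the cone. Its variable is a symmetric third-order tensor:
\begin{equation}\label{s2}\tag{S2}
\min_{\norm{T}_F\le k}\ \norm{T}_F^2\quad\text{s.t.}\quad (1+\eta)\vv c-2A\vv z+A\,T(\vv z,\vv z)\in\M_D(U).
\end{equation}
A correction is forced in the $k$ directions where the ellipsoid touches the facets, and $T$ turns out to be close to the sum of the cubes of those directions. We read them off by diagonalizing a random contraction, as in Jennrich's method \citep{leurgans}. One linear program per community then fits the corresponding facet.

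\begin{algorithm}[h]
\caption{\alg}\label{alg1}
\textbf{Input:} Weighted adjacency matrix $P$\\
\textbf{Output:} Estimated columns $\hat{\bm\theta}_1,\dots,\hat{\bm\theta}_k$
\begin{algorithmic}[1]
\STATE $k=\operatorname{rank}P$; $U=$ an orthonormal basis of the range of $P$
\STATE $(\vv c,\vv h_1,\dots,\vv h_k)=$ InscribedEllipsoid($U$)
\FOR{$j\in[k]$}
\STATE $\vv y_j=\arg\min\ \vv c^T\vv y$ \ s.t. \ $U\vv y\ge\vv 0,\ \vv h_j^T\vv y=1$
\ENDFOR
\STATE Find scalars $b_j$ with $\sum_jb_jU\vv y_j=\vv e$, and set $\hat{\bm\theta}_j=b_jU\vv y_j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{InscribedEllipsoid}\label{alg2}
\textbf{Input:} Matrix $U\in\R^{n\times k}$\\
\textbf{Output:} Center $\vv c$ and directions $\vv h_1,\dots,\vv h_k$
\begin{algorithmic}[1]
\STATE $D=\lfloor\log n/\log(k+1)\rfloor$
\STATE $(\vv c,A)=$ a feasible point of (\ref{s1}) with value within $k\epsilon$ of optimal
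\STATE $T=$ a feasible point of (\ref{s2}) with value within $\eta$ of optimal
\STATE Draw $n$ independent uniform vectors $\vv g\in\Sph$, and keep the one for which the smallest gap between eigenvalues of $T(\vv g)$ is largest
\STATE $\vv q_1,\dots,\vv q_k=$ unit eigenvectors of $T(\vv g)$, signed so that $T(\vv q_j,\vv q_j,\vv q_j)\ge0$
\STATE $\vv h_j=A\vv q_j$ for $j\in[k]$
\end{algorithmic}
\end{algorithm}

Since $(k+1)^D\le n$, each semidefinite program has $n$ Gram matrices of order at most $n$ and $\mathcal{O}(kn^2)$ linear equations. The running time is therefore polynomial in $n$, with an exponent independent of $k$ and $\alpha$. Appendix \ref{app-sdp} verifies the conditions needed by a polynomial-time solver.

\section{Theoretical Guarantees}
Our main result bounds the error of \alg\ against every adversary.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $\alpha>0$ and $p\in(0,1)$, and suppose that
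\begin{equation}\label{size}
m\ge(2k/\alpha_*)^{C(1+\alpha)}\log(2/p).
\end{equation}
Then for every $n\ge m$ and every adversary, with probability at least $1-p$, \alg\ returns a matrix $\hat\Theta$ whose rows lie in the unit simplex and which satisfies
\begin{equation}\label{rate}
\operatorname{err}(\hat\Theta)\le Ck\left(\frac{C\,(k+\log(1/p))}{\alpha_*^2\,m}\right)^{1/\alpha}.
\end{equation}
\end{theorem}

For comparison, let $m=n$ and let $\kappa$ be the condition number of $B$. Theorem 3.1 of \citet{mv} gives error $\mathcal{O}(\alpha k^2\kappa^2\tau)$, for $\tau$ below a threshold smaller than $1/k$, once $n$ is of order $\log(k/p)/\Pr(\theta_{11}>1-\tau)$. Comparing the integrals of the beta density of $1-\theta_{11}$ over $[0,\tau]$ and $[0,1/2]$ shows that
\[
\Pr(\theta_{11}>1-\tau)\le2^{|\alpha-1|}(2\tau)^{(k-1)\alpha}.
\]
For fixed $\alpha$, their theorem thus needs $k^{\Omega(k)}$ nodes and gives the rate $n^{-1/((k-1)\alpha)}$. A better analysis of \texttt{SP+LP} cannot improve this rate, because each column it outputs has an entry equal to one.

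Theorem \ref{main} also covers independent memberships whose distribution is unknown.

\begin{cor}\label{general}
Suppose $B$ is full-rank and the rows of $\Theta$ are drawn independently from a distribution on the unit simplex that is, as a measure, at least $w>0$ times the Dirichlet($\alpha$) distribution. If $m:=\lceil wn/2\rceil$ satisfies (\ref{size}), then (\ref{rate}) holds with probability at least $1-p-\exp(-wn/8)$.
\end{cor}

For example, for fixed $p$, any density that is at least $w$ times the uniform density gives error $\mathcal{O}(k^2/(wn))$. No symmetry, smoothness or upper bound on the density is needed.

The next result shows that (\ref{rate}) is optimal for fixed $\alpha$ and $p<1/3$.

\begin{theorem}\label{lower}
For every $\alpha>0$ there is $c_\alpha>0$ with the following property. Let $k\ge2$, $m\ge k^2$ and $n\ge2m+1$. For every estimator, even one that knows $m$ and $\alpha$, there is an adversary such that
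\[
\operatorname{err}(\hat\Theta)\ge c_\alpha\min\big\{1,\ k(k/m)^{1/\alpha}\big\}
\]
with probability at least $1/3$. The adversary uses a positive definite $B$ with entries in $[0,1]$.
\end{theorem}

For $\alpha\ge1$, a small constant error therefore requires $m=\Omega(k^{1+\alpha})$, so the exponent in (\ref{size}) has to grow linearly in $\alpha$. The lower bound uses adversarial nodes, and we do not claim optimality when $m=n$. In that case the known rate $n^{-1/2}$ is faster than ours if $\alpha>2$. Theorem \ref{lower} shows that this faster rate cannot survive the adversary.

The proof of Theorem \ref{main} rests on two deterministic conditions, one for each stage of the algorithm.
\begin{itemize}
\item $\Theta$ is \emph{$D$-certified} if the maps $\vv z\mapsto\epsilon\vv e+(\vv e-\vv z)^\nu$, for $\nu=1,2$, belong to $\M_D(\Theta)$.
\item $\Theta$ is \emph{$r$-flat} if, for every $j\in[k]$ and every $\vv v$ with $v_j=0$ and $\norm{\vv v}\le1/12$, there is $\tau\in[0,r]$ such that $\vv e-\vv e_j+\vv v+\tau\vv e_j\in\cone(\Theta)$.
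\end{itemize}
Both conditions are preserved when rows are appended or reordered.

\begin{theorem}\label{sdp}
Suppose $\Theta$ is $D$-certified, where $D\ge2$ is the degree used in Algorithm \ref{alg2}. With probability at least $1-2^{-n}$ over the random vectors of that algorithm, its output satisfies, after relabelling,
\begin{equation}\label{pilot}
\norm{L\vv c-\vv e}\le\tfrac1{100},\qquad \norm{L\vv h_j-\vv e_j}\le\tfrac1{100}\quad\text{for all }j\in[k].
\end{equation}
\end{theorem}

\begin{theorem}\label{lp}
Suppose (\ref{pilot}) holds and $\Theta$ is $r$-flat with $r\le1/(48k)$. Then the remaining steps of Algorithm \ref{alg1} are well defined, the rows of $\hat\Theta$ lie in the unit simplex, and $\operatorname{err}(\hat\Theta)\le48kr$.
\end{theorem}

\begin{theorem}\label{random}
Let $D_0:=2\lceil4\alpha\rceil+52$ and assume (\ref{size}). With probability at least $1-3p/4$, a matrix of $m$ independent Dirichlet($\alpha$) rows is $D_0$-certified and $r$-flat, where
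\[
r\le\min\left\{\frac1{48k},\ C\left(\frac{C\,(k+\log(1/p))}{\alpha_*^2\,m}\right)^{1/\alpha}\right\}.
\]
\end{theorem}

The essential feature of Theorem \ref{random} is that $D_0$ does not depend on $k$, even though the certified ball comes within distance $\epsilon=(10k)^{-20}$ of every facet.

\section{Conclusions}
We have shown that polynomially many Dirichlet nodes, hidden among any number of arbitrary nodes, suffice to recover all memberships in a weighted graph. Convex optimization attains the best possible error in this setting, up to a constant factor for fixed $\alpha$. The result is theoretical. We have not optimized the exponent in (\ref{size}), which is large, so for small $k$ or small $\alpha k$ our threshold may exceed that of \citet{mv}. Like their theorem, ours assumes that $P$ is observed exactly. Natural next steps are to lower the threshold toward $k^{1+\alpha}$ and to determine the optimal error when the weights are noisy.

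\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{LP Analysis}
Replacing $\vv y$ by $L^T\vv y$ turns the $j$th linear program of Algorithm \ref{alg1} into
\begin{equation}\label{pj}\tag{Pj}
\min\ \tilde{\vv c}^T\vv y\quad\text{s.t.}\quad\Theta\vv y\ge\vv0,\quad\tilde{\vv h}^T\vv y=1,
\end{equation}
where $\tilde{\vv c}:=L\vv c$ and $\tilde{\vv h}:=L\vv h_j$.

\begin{lemma}\label{onelp}
Under the assumptions of Theorem \ref{lp}, (\ref{pj}) has an optimal solution. Every optimal solution has the form $s\vv e_j+\vv v$ with $s>0$, $v_j=0$ and $\norm{\vv v}\le24rs$.
\end{lemma}
\begin{proof}
The point $\vv e_j/\tilde h_j$ is feasible. Let $\vv y=s\vv e_j+\vv v$, with $v_j=0$, be any feasible point whose objective value is no larger. Since $s=(1-\tilde{\vv h}^T\vv v)/\tilde h_j$, comparing objective values gives $\tilde{\vv c}^T\vv v\le(\tilde c_j/\tilde h_j)\tilde{\vv h}^T\vv v$. By (\ref{pilot}) and $v_j=0$,
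\begin{equation}\label{lp1}
\vv e^T\vv v\le\frac{\norm{\vv v}}{100}+\frac{101}{99}\cdot\frac{\norm{\vv v}}{100}\le\frac{\norm{\vv v}}{24}.
\end{equation}
If $\vv v=\vv0$, then $s=1/\tilde h_j>0$. Otherwise, flatness puts $\vv e-\vv e_j-\vv v/(12\norm{\vv v})+\tau\vv e_j$ in $\cone(\Theta)$ for some $\tau\in[0,r]$. The inner product of this vector with $\vv y$ is nonnegative, so (\ref{lp1}) gives
\[
0\le\vv e^T\vv v-\norm{\vv v}/12+s\tau\le s\tau-\norm{\vv v}/24 .
\]
In both cases $s>0$ and $\norm{\vv v}\le24rs$. Moreover $1=\tilde{\vv h}^T\vv y\ge(0.99-0.24r)s$. The points under consideration thus form a nonempty compact set, and the optimum is attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lp}]
By Lemma \ref{onelp}, $U\vv y_j$ is a positive multiple of $\Theta(\vv e_j+\vv v_j)$, where the matrix $V=[\vv v_1\cdots\vv v_k]$ has zero diagonal and entries of absolute value at most $24r$. Its absolute row sums are at most $24(k-1)r<1/2$, so $I+V$ is invertible. The last step of Algorithm \ref{alg1} therefore has a unique solution, namely
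\[
\hat{\bm\theta}_j=a_j\Theta(\vv e_j+\vv v_j),\qquad\text{where }(I+V)\vv a=\vv e .
\]
From $\vv a=\vv e-V\vv a$ we get $\norm{\vv a}_\infty\le2$, and then $\norm{\vv a-\vv e}_\infty\le48(k-1)r<1$. Thus $\hat\Theta$ is nonnegative, and its rows sum to one by construction. Since the rows of $\Theta$ lie in the unit simplex,
\[
\norm{\hat{\bm\theta}_j-\bm\theta_j}_\infty\le|a_j-1|+a_j\norm{\vv v_j}_\infty\le48(k-1)r+48r=48kr.\qedhere
\]
\end{proof}

\section{SDP Analysis}\label{app-sdp}
Give $\Sph$ the uniform probability measure. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of the functions on $\Sph$ given by polynomials of degree at most $\ell$, so that $N\le(k+1)^\ell$. This space is invariant under orthogonal maps. Hence $\sum_l\phi_l^2$ is constant on $\Sph$, and integrating shows that
\begin{equation}\label{kernel}
\textstyle\sum_l\phi_l^2=N .
\end{equation}
The following lemma lets a small multiple of $\vv e$ absorb any small polynomial error.

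\begin{lemma}\label{absorb}
Suppose $\cone(\Theta)$ contains the ball of radius $\gamma$ around $\vv e$, and let $F:\Sph\to\R^k$ be a polynomial map of degree at most $\ell$. If $\beta\ge(k+1)^\ell\norm{F}_{L^2}/\gamma$, then $\beta\vv e+F\in\M_\ell(\Theta)$.
\end{lemma}
\begin{proof}
By (\ref{kernel}),
\[
\sqrt N\pm\phi_l=\frac1{2\sqrt N}\Big[(\sqrt N\pm\phi_l)^2+\sum_{l'\ne l}\phi_{l'}^2\Big]\in\Sigma_\ell .
\]
Write $F=\sum_l\phi_l\vv f_l$. The vectors $\norm{\vv f_l}\vv e/\gamma\pm\vv f_l$ lie in $\cone(\Theta)$, so $\M_\ell(\Theta)$ contains
\[
\frac12\sum_{\pm}(\sqrt N\pm\phi_l)\Big(\frac{\norm{\vv f_l}}\gamma\vv e\pm\vv f_l\Big)=\frac{\sqrt N\norm{\vv f_l}}\gamma\vv e+\phi_l\vv f_l .
\]
Sum over $l$, use $\sum_l\norm{\vv f_l}\le\sqrt N\norm F_{L^2}$, and add a nonnegative multiple of $\vv e$.
\end{proof}

For the rest of this section, assume the hypothesis of Theorem \ref{sdp}. The certificate for $\nu=1$ shows that $\cone(\Theta)$ contains the ball of radius $1/2$ around $\vv e$. Set $\tilde{\vv c}:=L\vv c$, $\tilde A:=LA$ and $\delta:=4\sqrt{k\epsilon}$. The values of $\epsilon$ and $\eta$ give
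\begin{equation}\label{numbers}
\epsilon+10(k+1)^2\delta\le\eta/2 .
\end{equation}

\begin{lemma}\label{john}
We have $\norm{\tilde{\vv c}-\vv e}\le\delta$, and $\norm{\tilde A-O}_F\le\delta$ for some orthogonal matrix $O$.
\end{lemma}
\begin{proof}
Let $A_0:=(L^TL)^{-1/2}$, so that $LA_0$ is orthogonal. By the certificate for $\nu=1$ and (\ref{coords}), the pair $(L^{-1}\vv e,\ A_0/(1+\epsilon))$ is feasible for (\ref{s1}). The computed solution therefore has $\log|\det\tilde A|\ge-2k\epsilon$.

Feasibility implies $\tilde{\vv c}-\tilde A\vv z\ge\vv0$ on $\Sph$, so $\norm{\tilde{\vv a}^j}\le\tilde c_j$ for each $j$. Also $\sum_j\tilde c_j=k$. Let $s_1,\dots,s_k$ be the singular values of $\tilde A$. The triangle inequality for the nuclear norm gives $\sum_js_j\le\sum_j\norm{\tilde{\vv a}^j}\le k$, and Hadamard's inequality gives $\prod_j\tilde c_j\ge|\det\tilde A|$. With $\psi(x):=x-1-\log x\ge0$, it follows that
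\[
\textstyle\sum_j\psi(s_j)\le2k\epsilon,\qquad\sum_j\psi(\tilde c_j)\le2k\epsilon .
\]
Since $2k\epsilon<\psi(2)$, all $s_j$ and $\tilde c_j$ lie in $(0,2]$, where $\psi(x)\ge(x-1)^2/8$. Both claims follow, with $O$ the orthogonal factor in the polar decomposition of $\tilde A$.
\end{proof}

Let $\vv o^1,\dots,\vv o^k$ be the rows of $O$, and define $T^*:=\sum_j(\vv o^j)^{\otimes3}$. Then $\norm{T^*}_F^2=k$ and $O\,T^*(\vv z,\vv z)=(O\vv z)^2$.

\begin{lemma}\label{tensor}
The tensor $T^*$ is feasible for (\ref{s2}), and the computed tensor satisfies $\norm{T-T^*}_F^2\le5k\eta$.
\end{lemma}
\begin{proof}
We have
\[
(1+\eta)\tilde{\vv c}-2\tilde A\vv z+\tilde AT^*(\vv z,\vv z)=\big[\epsilon\vv e+(\vv e-O\vv z)^2\big]+\big[(\eta/2-\epsilon)\vv e+F(\vv z)\big]+\frac\eta2\vv e,
\]
where $F(\vv z):=(1+\eta)(\tilde{\vv c}-\vv e)+(\tilde A-O)(T^*(\vv z,\vv z)-2\vv z)$. The first bracket is in $\M_D(\Theta)$ by the certificate for $\nu=2$. The map $F$ has degree at most two, and $\norm{F(\vv z)}\le5\delta$ on $\Sph$. So the second bracket is in $\M_2(\Theta)$, by Lemma \ref{absorb} with $\gamma=1/2$ and (\ref{numbers}). Hence $T^*$ is feasible, and $\norm T_F^2\le k+\eta$.

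Next, $(1+\eta)\tilde{\vv c}-2\tilde A\vv z+\tilde AT(\vv z,\vv z)$ is nonnegative on $\Sph$. Taking its $j$th entry at $\vv z=\vv o^j$, and using Lemma \ref{john} and $\norm T_F\le k$, we get
\[
0\le(1+\eta)(1+\delta)-2(1-\delta)+T(\vv o^j,\vv o^j,\vv o^j)+k\delta .
\]
Thus $T(\vv o^j,\vv o^j,\vv o^j)\ge1-\eta-(k+4)\delta\ge1-2\eta$. Summing over $j$ gives $\langle T,T^*\rangle\ge k(1-2\eta)$, and so
\[
\norm{T-T^*}_F^2\le(k+\eta)-2k(1-2\eta)+k\le5k\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sdp}]
Let $\zeta:=\sqrt{5k\eta}\le10^{-3}k^{-3}$. By Lemma \ref{tensor}, $\norm{T(\vv g)-T^*(\vv g)}\le\zeta$ for all $\vv g\in\Sph$. The matrix $T^*(\vv g)$ has eigenvectors $\vv o^j$ and eigenvalues $\vv g^T\vv o^j$. A uniform $\vv g\in\Sph$ satisfies $\Pr(|g_1|\le x)\le x\sqrt k$. By a union bound over pairs, these eigenvalues are at least $k^{-3}$ apart with probability at least $1/2$. By Weyl's inequality, with probability at least $1-2^{-n}$ all eigenvalue gaps of the selected matrix $T(\vv g)$ are at least $k^{-3}/2$.

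A symmetric perturbation of norm $\zeta$ moves a unit eigenvector, up to sign, by at most $2^{3/2}\zeta$ divided by its eigenvalue gap \citep{yu}. After relabelling, $\vv q_j$ is therefore within $6k^3\zeta\le0.006$ of $\pm\vv o^j$. Then $T(\vv q_j,\vv q_j,\vv q_j)$ is within $0.1$ of $\pm1$ with the same sign, so the algorithm chooses the plus sign. Finally,
\[
\norm{L\vv h_j-\vv e_j}=\norm{\tilde A\vv q_j-O\vv o^j}\le\delta+0.006\le1/100 ,
\]
and the bound on $L\vv c$ is part of Lemma \ref{john}.
\end{proof}

\textbf{Solving the programs:} Represent each $\lambda_i$ by a Gram matrix in the basis $\phi_1,\dots,\phi_N$ for $\ell=D$. By (\ref{kernel}), the constant $1$ has Gram matrix $I/N$, where $N\le n$. Since $\vv e^TU\vv u^i=1$, the traces of the Gram matrices of a map $F\in\M_D(U)$ sum to the mean of $\vv e^TUF$ over $\Sph$. This mean is at most a polynomial in $k$ in both programs, so the feasible sets are polynomially bounded.

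Both programs also have strictly feasible points with inverse polynomial margin. For (\ref{s1}), take $\lambda_i=k/n-\vv z^T\vv u^i/(2n^2)$, which gives $A=I/(2n^2)$. For (\ref{s2}), write the spare term in the proof of Lemma \ref{tensor} as
\[
\frac\eta2\vv e=\frac\eta2\Big(\vv e-\frac1{2n}\sum_i\bm\theta^i\Big)+\frac\eta{4n}\sum_i\bm\theta^i .
\]
The first part lies in $\cone(\Theta)$, and the second adds $\eta/(4n)$ to every $\lambda_i$. Interior-point methods thus reach the required accuracy in polynomially many arithmetic operations \citep{nn}.

\section{Some Covering Properties in the MMSB}
A \emph{Gamma vector} has independent Gamma entries with shape $\alpha$ and scale one. Dividing it by its sum gives a Dirichlet vector. Rescaling rows changes neither $\cone(\Theta)$ nor $\M_D(\Theta)$, so in this section we take the $m$ random rows to be Gamma vectors.

Set $d:=\lceil4\alpha\rceil$ and $a:=\alpha/d\le1/4$. A Gamma vector is a sum of $d$ independent \emph{pieces}, each with independent Gamma entries of shape $a$. The $l$th cumulant of such an entry is $a(l-1)!$. Either $d=1$ and $a=\alpha$, or $a\ge1/8$. Hence
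\begin{equation}\label{ad}
a^d\ge8^{-d}\alpha_* .
\end{equation}

\begin{lemma}\label{tails}
Let $\xi$ be a Gamma variable of shape $\alpha$. Then:
\begin{enumerate}
\item $\Pr(\xi\le x)\le2x^\alpha$ for $x>0$;
\item $\Pr(\xi\le\alpha x)\ge\frac12(x/3)^\alpha$ for $0<x\le1$;
\item $\Pr(\xi\ge\alpha K)\ge\big(a\exp(-K-1)/(K+1)\big)^d$ for $K\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Integrating the density gives $\exp(-x)x^\alpha\le\Gamma(\alpha+1)\Pr(\xi\le x)\le x^\alpha$. The first two claims follow from $1/2\le\Gamma(\alpha+1)\le2\alpha^\alpha$. The Gamma density of shape $a$ is at least $a\exp(-K-1)/(K+1)$ on $[K,K+1]$. If all $d$ pieces of $\xi$ exceed $K$, then $\xi\ge\alpha K$, which gives the third claim.
\end{proof}

\begin{lemma}\label{ball}
Let $\vv x^1,\dots,\vv x^t$ be independent Gamma vectors in dimension at most $k$, and let $p'\in(0,1)$. If $t\ge C^d\alpha_*^{-2}(k+\log(1/p'))$, then with probability at least $1-p'$ the convex hull of the points $\vv x^i/\alpha$ contains the ball of radius $1/12$ around $\vv e$.
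\end{lemma}
\begin{proof}
Fix a unit vector $\vv v$ and a piece $\vv x'$, and let $W:=\vv v^T(\vv x'-a\vv e)$. Then $\E W=0$, $\E W^2=a$ and $\E W^4\le3a^2+6a\le9a$. H\"older's inequality gives
\[
\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge a/3,
\]
so $\E\max\{W,0\}\ge a/6$. By the Paley--Zygmund inequality, $\Pr(W\ge a/12)\ge a/144$. Applying this to all $d$ pieces of a Gamma vector $\vv x$ and using (\ref{ad}), we obtain
\[
\Pr\big(\vv v^T(\vv x/\alpha-\vv e)\ge1/12\big)\ge(a/144)^d\ge1152^{-d}\alpha_* .
\]
With probability at least $1-p'$, the empirical frequency of every halfspace is within $C\sqrt{(k+\log(1/p'))/t}$ of its probability. This is the Vapnik--Chervonenkis bound \citep[Chapter 8]{vershynin} combined with the bounded differences inequality. On this event, for every unit $\vv v$ some $i$ satisfies $\vv v^T(\vv x^i/\alpha-\vv e)\ge1/12$. So the support function of the hull dominates that of the ball.
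\end{proof}

We now construct the certificates. A \emph{weight of degree $\ell$ with profile $f$} is a random element $\lambda$ of $\Sigma_\ell$, defined jointly with a Gamma vector $\vv x\in\R^k$, such that
\[
\E\lambda(\vv z)=1,\qquad\E[\lambda(\vv z)x_j]=\alpha f(z_j)\qquad\text{for all }\vv z\in\Sph,\ j\in[k].
\]
Its \emph{size} is $\sup_{\vv z\in\Sph}(\E\lambda(\vv z)^4)^{1/4}$. We want a profile close to $(1-t)^\nu$. The first step obtains the correct slope at zero, which handles the many small coordinates of $\vv z$. The second step repairs the few large coordinates by selecting coordinate $j$ with weight $z_j^2$ and drawing it again.

\begin{lemma}\label{slope}
For $\nu\in\{1,2\}$ there is a weight of degree $d$ and size at most $C^d$ with profile $f_\nu(t)=1-\nu t+Gt^2$, where $0\le G\le\nu^2$.
\end{lemma}
\begin{proof}
Since $a\le1/4$, there is $\varphi\in[0,\pi/4]$ with $\sin2\varphi=\nu\sqrt a$. For a piece $\vv x'$ define
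\[
\lambda'(\vv z):=\Big(\cos\varphi-\frac{\sin\varphi}{\sqrt a}\,\vv z^T(\vv x'-a\vv e)\Big)^2 .
\]
The entries of $\vv x'$ are independent, with variance $a$ and third central moment $2a$. So for $\vv z\in\Sph$ we have $\E\lambda'(\vv z)=1$ and
\[
\E[\lambda'(\vv z)x_j']=a-\sqrt a\sin(2\varphi)z_j+2\sin^2(\varphi)z_j^2=a(1-\nu z_j+Gz_j^2),
\]
where $G:=2\sin^2(\varphi)/a\le\sin^2(2\varphi)/a=\nu^2$. Since $\sin\varphi/\sqrt a\le\sqrt2$ and the first eight cumulants of $\vv z^T(\vv x'-a\vv e)$ are bounded by absolute constants, $\E\lambda'(\vv z)^4\le C$.

Let $\vv x$ be the sum of $d$ independent pieces, and let $\lambda$ be the product of the corresponding functions $\lambda'$. Independence gives all the claims.
\end{proof}

\begin{lemma}\label{redraw}
Let $0<\epsilon_0<1\le K$, and let $g$ be a polynomial of degree at most $2\ell'$ with $\epsilon_0\le g\le K$ on $[-1,1]$. Suppose there is a weight of degree $\ell$, size $S$ and profile $f$. Then there is a weight of degree $\ell+\ell'+1$ with profile $(1-t^2)f(t)+t^2g(t)$ and size at most
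\[
kS/\min\{\Pr(\xi\le\alpha\epsilon_0),\ \Pr(\xi\ge\alpha K)\},
\]
where $\xi$ is a Gamma variable of shape $\alpha$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the given weight and $\vv x$ its Gamma vector. Draw $\xi$ and a uniform index $J\in[k]$, independently of each other and of $(\vv x,\lambda)$. Replacing $x_J$ by $\xi$ gives another Gamma vector $\bar{\vv x}$.

Let $E_0:=\{\xi\le\alpha\epsilon_0\}$ and $E_1:=\{\xi\ge\alpha K\}$. The conditional means $\mu_0,\mu_1$ of $\xi/\alpha$ on these events satisfy $\mu_0\le\epsilon_0$ and $\mu_1\ge K$. Define
\[
\chi(t):=\frac{\mu_1-g(t)}{\mu_1-\mu_0}\,\frac{\mathbf 1_{E_0}}{\Pr(E_0)}+\frac{g(t)-\mu_0}{\mu_1-\mu_0}\,\frac{\mathbf 1_{E_1}}{\Pr(E_1)} .
\]
This random polynomial is nonnegative on $[-1,1]$, with $\E\chi(t)=1$ and $\E[\chi(t)\xi]=\alpha g(t)$. By the Markov--Luk\'acs theorem \citep[Section 1.21]{szego}, it can be written as $\sigma_0(t)+(1-t^2)\sigma_1(t)$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2\ell'$ and $2\ell'-2$. On $\Sph$ we have $1-z_J^2=\sum_{j\ne J}z_j^2$, so $\chi(z_J)\in\Sigma_{\ell'}$. Therefore
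\[
\bar\lambda(\vv z):=kz_J^2\,\chi(z_J)\,\lambda(\vv z)
\]
belongs to $\Sigma_{\ell+\ell'+1}$ and satisfies the size bound. Conditioning on $J$ gives $\E\bar\lambda(\vv z)=\sum_lz_l^2=1$ and
\[
\E[\bar\lambda(\vv z)\bar x_j]=\sum_{l\ne j}z_l^2\,\alpha f(z_j)+z_j^2\,\alpha g(z_j)=\alpha\big[(1-z_j^2)f(z_j)+z_j^2g(z_j)\big].\qedhere
\]
\end{proof}

\begin{lemma}\label{weight}
Let $\epsilon_0:=\epsilon/3$ and $\nu\in\{1,2\}$. There is a weight of degree $d+26$ and size at most $(2k/\alpha_*)^{Cd}$ with profile $\epsilon_0+(1-\epsilon_0)(1-t)^\nu$.
\end{lemma}
\begin{proof}
On $[-1,1]$ we have $(1+t)^\nu f_\nu(t)\le(1+t)^\nu(1-\nu t+\nu^2t^2)$. The right side equals $1+t^3$ for $\nu=1$ and $1+t^2+6t^3+4t^4$ for $\nu=2$. Both are at most $1+11t^2$, so
\[
(1-t^2)^{13}f_\nu(t)\le(1-t)^\nu(1-t^2)^{11}(1+11t^2)\le(1-t)^\nu .
\]
The two outer polynomials have the same value and slope at zero. Hence
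\[
g_\nu(t):=\frac{(1-t)^\nu-(1-t^2)^{13}f_\nu(t)}{t^2}
\]
is a polynomial of degree at most $26$ that is nonnegative on $[-1,1]$. Its coefficients are bounded by an absolute constant, so $g_\nu\le K$ on $[-1,1]$ for an absolute constant $K\ge1$.

Take $\lambda$ from Lemma \ref{slope}. The weight $\epsilon_0+(1-\epsilon_0)\lambda$ has profile $\epsilon_0+(1-\epsilon_0)f_\nu$. Twelve applications of Lemma \ref{redraw} with $g\equiv\epsilon_0$ give degree $d+12$ and profile $\epsilon_0+(1-\epsilon_0)(1-t^2)^{12}f_\nu$. One more application, with $g=\epsilon_0+(1-\epsilon_0)g_\nu$, gives degree $d+26$ and the desired profile. By Lemma \ref{tails} and (\ref{ad}), each of the thirteen applications multiplies the size by at most $k(C/\epsilon)^d/\alpha_*$. The size bound follows from $\epsilon=(10k)^{-20}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Let $X$ be the matrix whose rows are the $m$ Gamma vectors.

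\emph{Certificates.} By Lemma \ref{ball} and (\ref{size}), with probability at least $1-p/4$ the set $\cone(X)$ contains the ball of radius $1/12$ around $\vv e$.

Fix $\nu$, and let $S$ be the size of the weight in Lemma \ref{weight}. On an enlarged probability space, attach a copy $\lambda_i$ of that weight to each row $\vv x^i$, so that the pairs $(\vv x^i,\lambda_i)$ are independent. For a set $\mathcal I$ of $m'$ rows, define
\[
F(\vv z):=\frac1{\alpha m'}\sum_{i\in\mathcal I}\lambda_i(\vv z)\vv x^i-\big[\epsilon_0\vv e+(1-\epsilon_0)(\vv e-\vv z)^\nu\big].
\]
This polynomial map has mean zero and degree at most $2(d+26)=D_0$. Since $\E(x_j/\alpha)^4\le24\alpha_*^{-3}$, the Cauchy--Schwarz inequality gives
\[
\E\norm F_{L^2}^2\le5kS^2/(\alpha_*^2m').
\]
By Markov's inequality, there is $m'\le(2k/\alpha_*)^{Cd}$ for which, with probability at least $1/2$,
\begin{equation}\label{smallF}
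12(k+1)^{D_0}\norm F_{L^2}\le\epsilon_0 .
\end{equation}
Condition (\ref{size}) provides $\lceil\log_2(8/p)\rceil$ disjoint sets of $m'$ rows. So with probability at least $1-p/4$, for each $\nu$ one of these sets satisfies (\ref{smallF}).

On these two events, Lemma \ref{absorb} gives $\epsilon_0\vv e-F\in\M_{D_0}(X)$. Adding the empirical average in the definition of $F$ yields
\[
2\epsilon_0\vv e+(1-\epsilon_0)(\vv e-\vv z)^\nu\in\M_{D_0}(X).
\]
Since $2\epsilon_0/(1-\epsilon_0)\le\epsilon$ and $\vv e\in\cone(X)$, the matrix is $D_0$-certified.

\emph{Flatness.} Let $t$ be the sample size in Lemma \ref{ball} for $p'=p/(8k)$, increased if necessary so that $\exp(-t/4)\le p'$. Then $t\le C^d\alpha_*^{-2}(k+\log(1/p))$. Set $r:=3(4t/m)^{1/\alpha}$. Condition (\ref{size}) gives $m\ge4t(144k)^\alpha$, that is, $r\le1/(48k)$. The other bound on $r$ follows from $d\le4\alpha+1$.

Fix $j$. By Lemma \ref{tails}, the number of rows with $X_{ij}\le\alpha r$ is binomial with mean at least $2t$. By Chernoff's bound, it is at least $t$ with probability at least $1-\exp(-t/4)$. Given column $j$, the other entries of these rows form independent Gamma vectors in dimension $k-1$, so Lemma \ref{ball} applies to them. On its event, for every $\vv v$ with $v_j=0$ and $\norm{\vv v}\le1/12$, some convex combination of these rows, divided by $\alpha$, agrees with $\vv e+\vv v$ outside coordinate $j$. Its $j$th coordinate lies in $[0,r]$. A union bound over $j$ shows that $X$ is $r$-flat with probability at least $1-2kp'=1-p/4$.
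\end{proof}

\section{Proof of Main Theorem}
\begin{proof}[Proof of Theorem \ref{main}]
With probability at least $1-3p/4$, the $m$ random rows satisfy the conclusion of Theorem \ref{random}. Whatever the adversary does, $\Theta$ is then $D_0$-certified and $r$-flat. Condition (\ref{size}) gives $n\ge m\ge(k+1)^{D_0}$, so Algorithm \ref{alg2} uses a degree $D\ge D_0$, and $\Theta$ is also $D$-certified. By Theorem \ref{sdp}, (\ref{pilot}) fails with probability at most $2^{-n}\le p/4$. When it holds, Theorem \ref{lp} shows that the rows of $\hat\Theta$ lie in the unit simplex and that $\operatorname{err}(\hat\Theta)\le48kr$. This gives (\ref{rate}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{general}]
The distribution is a mixture that gives weight $w$ to the Dirichlet distribution. By Chernoff's bound, with probability at least $1-\exp(-wn/8)$, at least $m$ rows come from that component. Condition on the component labels, take the first $m$ such rows as the random rows, and apply Theorem \ref{main}.
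\end{proof}

\section{Proof of the Lower Bound}
In this section, $C$ and $c$ denote positive constants that depend only on $\alpha$. Let the rows of $X\in\R^{2m\times k}$ be independent Gamma vectors, and set
\[
\rho:=\gamma\min\{1/k,\ (k/m)^{1/\alpha}\},
\]
where $\gamma\le1/2$ is a sufficiently small constant depending on $\alpha$. The constants $C$ and $c$ will not depend on $\gamma$. We tilt a constant fraction of the facets by $\rho$ each, without cutting off any sample point. The tilts are coordinated, so that together they move one corner by order $k\rho$.

\begin{lemma}\label{tilt}
Suppose $m\ge k^2$. There is $\omega\in[k\rho/8,1/2]$ such that, with probability at least $2/3$, some invertible $k\times k$ matrix $M$ has the following properties.
\begin{enumerate}
\item $M\vv e=\vv e$, and the first row of $M$ is nonnegative with largest entry $1-\omega$.
\item The first $m$ rows of $XM$ and the last $m$ rows of $XM^{-1}$ are nonnegative.
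\end{enumerate}
\end{lemma}
\begin{proof}
We construct a matrix $V$ with nonnegative first row such that $V^2=0$, $V\vv e_1=\vv0$ and $V\vv e=\omega\vv e_1$. With $\Lambda:=I-\omega\vv e_1\vv e_1^T$, the matrix $M:=(I+V)\Lambda$ then has the first property, and $M^{-1}=\Lambda^{-1}(I-V)$.

If $k\le4$, take $\omega=\rho$ and $V=\rho\vv e_1\vv e_2^T$. The second property holds whenever $X_{i2}\ge2\rho X_{i1}$ for all $i$. By Lemma \ref{tails}, this fails with probability at most $Cm\rho^\alpha\le C\gamma^\alpha$, which is at most $1/3$ for small $\gamma$.

Now let $k\ge5$ and $\ell:=\lfloor(k-1)/4\rfloor\ge k/8$. From $\{2,\dots,k\}$ choose $\ell$ \emph{facet pairs} and $\ell$ \emph{helper pairs}, all disjoint. Let column $l$ of $H\in\R^{k\times\ell}$ be the difference of the two basis vectors in helper pair $l$, and let $Z:=XH$. Set $\omega:=2\rho\lceil\ell/2\rceil$. Define $b_i:=\rho X_{i1}$ for $i\le m$, and $b_i:=\rho X_{i1}/(1-\omega)$ for $i>m$. Call a facet pair $(j,j')$ \emph{good} if some $\vv y\in\R^\ell$ satisfies
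\begin{equation}\label{good}
|b_i+(Z\vv y)_i|\le X_{ij},\qquad|b_i-(Z\vv y)_i|\le X_{ij'}\qquad\text{for all }i\in[2m].
\end{equation}

Suppose at least $\lceil\ell/2\rceil$ pairs are good. For the first $\lceil\ell/2\rceil$ of them, take the least-norm solution $\vv y$ and set $\vv v_j:=\rho\vv e_1+H\vv y$ and $\vv v_{j'}:=\rho\vv e_1-H\vv y$. Let all other columns of $V$ be zero. The nonzero rows and nonzero columns of $V$ have disjoint index sets, so $V^2=0$. The other requirements on $V$ are immediate, and (\ref{good}) gives the second property. By Markov's inequality, it remains to show that a fixed pair is good with probability at least $5/6$.

By Lemma \ref{tails} and $m\ge k^2$, except with probability $Cm\rho^{2\alpha}\le C\gamma^{2\alpha}$ we have
\begin{equation}\label{apart}
\max\{X_{ij},X_{ij'}\}\ge4b_i\quad\text{for all }i.
\end{equation}
Let $\delta_i:=\frac12\min\{X_{ij},X_{ij'}\}$. Put $b_i':=b_i$ if $X_{ij}\le X_{ij'}$, and $b_i':=-b_i$ otherwise. Under (\ref{apart}), every solution of
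\begin{equation}\label{box}
|b_i'+(Z\vv y)_i|\le\delta_i\quad\text{for all }i
\end{equation}
solves (\ref{good}). Indeed, the constraint for the smaller of the two entries holds directly, and the left side of the other is at most $2b_i+\delta_i$.

We bound the probability that (\ref{box}) has no solution by an argument in the style of \citet{mendelson}. For $\vv g\in\R^{2m}$, let $R(\vv g)$ be the Euclidean norm of the entries $g_i$ with $|g_i|>\delta_i/2$. Every unit vector $\vv w$ satisfies
\begin{equation}\label{split}
|\vv w^T\vv g|\le\tfrac12\textstyle\sum_i|w_i|\delta_i+R(\vv g).
\end{equation}
If (\ref{box}) has no solution, separate the affine space $\vv b'+\operatorname{range}(Z)$ from the box. This gives a unit vector $\vv w$ with $Z^T\vv w=\vv0$ and $\vv w^T\vv b'>\sum_i|w_i|\delta_i$. By (\ref{split}) and $R(\vv b')=R(\vv b)$, this vector lies in
\[
\mathcal W:=\big\{\vv w:\ \norm{\vv w}=1,\ \textstyle\sum_i|w_i|\delta_i\le2R(\vv b)\big\}.
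\]
For $\vv w\in\mathcal W$, (\ref{split}) gives $|\vv w^T\vv g|\le R(\vv b)+R(\vv g)$.

The set $\mathcal W$ is independent of $Z$, whose entries are independent, symmetric and identically distributed. Define
\[
\Xi:=\sup_{\vv w\in\mathcal W}\Big|\sum_{l=1}^\ell\big(|\vv w^T\vv z_l|-\E_Z|\vv w^T\vv z_l|\big)\Big| ,
\]
with $\Xi:=0$ if $\mathcal W$ is empty. Comparing second and fourth moments as in Lemma \ref{ball} shows that $\E_Z|\vv w^T\vv z_l|\ge c$ for every unit $\vv w$. So $\Xi\ge c\ell$ whenever (\ref{box}) has no solution.

Let $\vv g:=\rho\ell^{-1/2}\sum_l\varsigma_l\vv z_l$, where the $\varsigma_l$ are independent random signs. The symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{lt}, applied conditionally on $\mathcal W$, give
\[
\E\,\Xi\le4\,\E\sup_{\vv w\in\mathcal W}\Big|\sum_l\varsigma_l\vv w^T\vv z_l\Big|\le\frac{4\sqrt\ell}\rho\,\E\big[R(\vv b)+R(\vv g)\big].
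\]
The variables $b_i/\rho$ and $g_i/\rho$ are independent of $\delta_i$. Their absolute moments of order $2+\alpha$ are at most $C$; for $g_i/\rho$ this is the Marcinkiewicz--Zygmund inequality. Lemma \ref{tails} gives $\Pr(\delta_i\le x)\le Cx^\alpha$, and therefore
\[
\E R(\vv b)^2+\E R(\vv g)^2\le Cm\rho^{2+\alpha}\le C\gamma^\alpha k\rho^2 .
\]
Since $k\le8\ell$, we obtain $\E\,\Xi\le C\gamma^{\alpha/2}\ell$. By Markov's inequality, the pair fails to be good with probability at most $C(\gamma^{2\alpha}+\gamma^{\alpha/2})$. This is at most $1/6$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Divide each row of $X$ by its sum. The first $m$ and last $m$ rows give independent Dirichlet samples $\Theta_1$ and $\Theta_2$. Let $M$ be the matrix from Lemma \ref{tilt}, or the identity if the construction fails. Let $Q$ consist of $n-2m\ge1$ copies of the row $\vv e_1^T$. Define
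\[
\Theta:=\begin{bmatrix}\Theta_1\\ \Theta_2M^{-1}\\ Q\end{bmatrix},\qquad
\Theta':=\Theta M=\begin{bmatrix}\Theta_1M\\ \Theta_2\\ QM\end{bmatrix},
\]
together with $B':=\frac12\vv e\vv e^T+\beta I$ and $B:=MB'M^T=\frac12\vv e\vv e^T+\beta MM^T$. For small $\beta>0$, chosen as a function of $M$, both $B$ and $B'$ are positive definite with entries in $[0,1]$. By Lemma \ref{tilt}, all rows of $\Theta$ and $\Theta'$ lie in the unit simplex.

An adversary that receives $\Theta_1$ can sample $X$ from its conditional distribution and output $(\Theta,B)$. An adversary that receives $\Theta_2$ can likewise output $(\Theta',B')$. Under this coupling $\Theta B\Theta^T=\Theta'B'\Theta'^T$, so an estimator returns the same $\hat\Theta$ in both cases.

With probability at least $2/3$, the largest entry in the last row is $1$ in $\Theta$ and $1-\omega$ in $\Theta'$. Permuting columns does not change that entry. Hence $\hat\Theta$ then has error at least $\omega/2\ge k\rho/16$ for at least one of the two matrices. For one of the two adversaries, this happens with probability at least $1/3$. The theorem follows with $c_\alpha=\gamma/16$.
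\end{proof}

\end{document}
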